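# The Worst-Case Welfare of Cross-Silo Federated Learning with Independent Private Types: A Sharp Asymptotic Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tang and Wong designed a mechanism for cross-silo federated learning (FL) that combines social efficiency, individual rationality, and budget balance. Their analysis has the organizations either know each other's valuations and costs or obey a prescribed update rule. We determine how much welfare survives when $N$ organizations use their private information strategically. Types are independent and have known, finitely supported priors. Mechanisms may randomize, and they must be Bayesian incentive compatible, interim individually rational, and budget balanced. Suppose that the optimal social welfare is at least $w$ with probability at least $p$, where $p\in(0,1)$ is fixed. We prove that, for large $N$, the best expected welfare that can be guaranteed equals**

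$$w\sqrt N\,\exp\!\Big(-(1-\gamma)N+\sqrt{(\pi^2/3-3)N}\;\Phi^{-1}(p)\Big)$$

**up to a factor that depends only on $p$. Here $\gamma$ is Euler's constant and $\Phi$ is the standard normal distribution function. The impossibility holds in Tang and Wong's model with identically distributed valuations and public costs. The matching guarantee allows heterogeneous, multidimensional types. As a consequence, $1-\gamma\approx0.4228$ is the exact worst-case exponent of the Mailath–Postlewaite collapse of public good provision in this model.**

***Index Terms*—Federated learning, public goods, Bayesian mechanism design, impossibility, coupling.**

## I. Introduction

### A. Background and Motivation

In cross-silo FL, several organizations train one model, and each of them both supplies computation and consumes the result. Tang and Wong [1] treated the number of training rounds as a public good. Their mechanism uses cyclic transfers of the kind introduced by Walker [2], and they analyzed its Nash equilibria under complete information. For organizations that do not know each other's valuations and costs, they gave a distributed algorithm for reaching an efficient equilibrium.

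That algorithm prescribes how each organization updates its messages. An organization can instead run it with an understated valuation, hoping that the others will pay. Thus, the following question remains. *If training is likely to be worthwhile, how much welfare can the best voluntary, self-financing protocol secure against such behavior?*

Full efficiency is impossible in general [3]. Rob [4] and Mailath and Postlewaite [5] showed that the probability of agreeing on a joint project can vanish as the number of participants grows, even when the project is almost certainly efficient. Xi and Xie [6] located the transition at provision costs of order $\sqrt N$, and Kleinberg and Yuan [7] gave a related revenue bound for costless projects. In the FL literature, Karimireddy *et al.* [8] studied free riding in data collection, and Cong *et al.* [9] studied Vickrey–Clarke–Groves payments. These works do not determine how fast the attainable welfare can vanish.

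Sharp guarantees are known when each transaction involves two parties. After the constant-factor result of Deng *et al.* [10], Liu *et al.* [11] proved that the optimal bilateral trade mechanism obtains half of the first-best gains, and that this is tight. Bergemann *et al.* [12] extended the guarantee to multidimensional two-sided markets. A synchronous training round, however, involves all $N$ organizations. To our knowledge, the published literature does not identify even the leading exponent for our question.

The main challenge is the guarantee. For one given prior, an exponential upper bound is a routine application of Chernoff's inequality to virtual valuations. To show that a particular prior is the worst, we must handle all priors, including those with several private cost coefficients per organization.

### B. Solution and Contributions

We answer the question up to a constant factor, for independent finite priors, fixed $p\in(0,1)$, and large $N$.

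- **Impossibility:** For every choice of positive system parameters in the model of [1], we construct an independent and identically distributed (i.i.d.) valuation prior under which no feasible mechanism exceeds the expression in the abstract by more than a constant factor (Theorem 1). This covers multi-round protocols.
- **Matching Guarantee:** A mechanism obtained from a linear program secures a constant fraction of that expression on every instance (Theorem 2). The proof applies to any quasilinear collective decision with a status quo.
- **Exact Exponent:** Consider replicated organizations for which training is worthwhile on average. The attainable fraction of the optimal welfare never decays faster than $e^{-(1-\gamma)N}\approx0.655^N$, and this exponent cannot be reduced (Corollary 2).

We use the duality framework of Cai *et al.* [13] and its Markov chain interpretation by Bergemann *et al.* [12]. The idea of coupling the chains' exponential clocks is also from [12]. With $N$ parties, their density estimate cannot give an exponent below $1$ under any coupling, by Jensen's inequality. We add two ingredients. First, we generate the prior itself by stopping the same chains at an earlier random time. Second, we construct an explicit coupling that holds the resulting log-likelihood ratio near its conditional mean. This coupling extends Sampford's sampling design [14] beyond Bernoulli variables. The form of our answer parallels the normal approximations of information theory [15].

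Section II gives the model. Sections III and IV treat the impossibility and the guarantee. Section V draws the consequences, and Section VI concludes. We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. The exponential distribution with rate $\alpha$ is $\mathrm{Exp}(\alpha)$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## II. System Model

### A. FL Model

We use the model of [1], with organizations $\mathcal N=\{1,\dots,N\}$ and $N\ge2$. Organization $n$ needs $\ell_n>0$ processor cycles and $T_n>0$ seconds of communication per round. Given a deadline $T>0$ and processing capacities $\boldsymbol f\in\mathbb R_+^N$, the number of rounds is

$$r(\boldsymbol f)=\frac{T}{\max_{n}\{\ell_n/f_n+T_n\}},$$

with $r(\boldsymbol f)=0$ if some $f_n=0$. Thus $r<\bar r\triangleq\min_nT/T_n$. The least capacity that supports $r$ rounds is $f_n^{\min}(r)=\ell_nr/(T-T_nr)$. The improvement in precision after $r$ rounds is

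$$g(r)=\frac{\epsilon_0}{\epsilon_1}-\frac{\epsilon_0}{\epsilon_1+Kr},$$

where $\epsilon_0,\epsilon_1,K>0$. These system parameters are public.

### B. Payoff of the Organizations

The *type* of organization $n$ is $\theta_n=(u_n,C_n^{\rm comm},C_n^{\rm invt},C_n^{\rm comp})$. It consists of a valuation $u_n\ge0$ and three positive cost coefficients. With $r=r(\boldsymbol f)$, its net benefit is

$$b_n(\theta_n,\boldsymbol f)=u_ng(r)-C_n^{\rm comm}r-C_n^{\rm invt}f_n-C_n^{\rm comp}\ell_nf_n^2r.$$

Its payoff is $b_n+m_n$, where $m_n$ is the money it receives. The optimal social welfare is

$$W^*(\boldsymbol\theta)=\max_{\boldsymbol f}\sum_{n}b_n(\theta_n,\boldsymbol f).\tag{1}$$

Only organization $n$ observes $\theta_n$. The types are independent, and $\theta_n$ has a commonly known distribution $q_n$ with finite support $\mathcal T_n$. The coordinates of one type may be correlated. An *instance* consists of the system parameters and the priors.

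### C. Problem Formulation

A mechanism maps reported types to a random capacity vector and transfers, with finite expected costs and transfers. Let $V_n(i,j)$ be the expected payoff of organization $n$ when its type is $i$, it reports $j$, and the others are truthful. A mechanism is *feasible* if it has the following properties.

- **C1** Bayesian incentive compatibility: $V_n(i,i)\ge V_n(i,j)$ for all $n$ and $i,j\in\mathcal T_n$.
- **C2** Interim individual rationality: $V_n(i,i)\ge0$ for all $n$ and $i\in\mathcal T_n$.
- **C3** Budget balance: $\sum_nm_n=0$ at every report profile.

As in [1], individual rationality is measured against no training. Let $\mathrm{SB}$, the *second best*, be the supremum of the expected social welfare over feasible mechanisms. We study

$$\rho_N(p)=\inf\big\{\mathrm{SB}/w:\ \Pr[W^*(\boldsymbol\theta)\ge w]\ge p\big\},$$

where the infimum is over instances with $N$ organizations and levels $w>0$. The condition expresses that training is likely to be worthwhile, without bounding the valuations or the number of types. Define

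$$\sigma^2=\frac{\pi^2}{3}-3,\qquad a_N(p)=(1-\gamma)N-\sigma\sqrt N\,\Phi^{-1}(p).$$

We will show that $\rho_N(p)$ is of order $\sqrt Ne^{-a_N(p)}$.

## III. Impossibility Analysis

We first construct the valuation prior and then bound the welfare of every feasible mechanism.

### A. Worst-Case Prior

Let $\xi,\xi_1,\dots,\xi_N$ be independent $\mathrm{Exp}(1)$ variables, and define

$$h(x)=\mathbb E\ln(x+\xi)\quad(x\ge0),\qquad H=\sum_nh(\xi_n).$$

**Lemma 1** (Properties of $h$)**.**

*(a) The function $h$ is continuous, increasing, and concave, with $h(0)=-\gamma$. For $x>0$,*

$$\ln x\le h(x)\le\ln(1+x),\qquad h(x)-h'(x)=\ln x,\qquad -h''(x)\ge(1+x)^{-2}.$$

*(b) The variables $h(\xi)$ and $h'(\xi)$ have finite moments of all orders, and*

$$\mathbb Eh(\xi)=1-\gamma,\quad \operatorname{Var}h(\xi)=\sigma^2,\quad \mathbb Eh'(\xi)=1,\quad \mathbb E[\xi h'(\xi)]=\tfrac12.$$

*(c) For each $p\in(0,1)$, there is a constant $d_p>0$ such that, for all large $N$,*

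$$\Pr[H>a_N(p)-d_p]>p,\qquad \Pr[H\le a_N(p)+d_p]\ge1-p+2/\sqrt N.$$

Appendix B contains the proof. In the rest of this section, the cost coefficients are public. Let $C(r)$ be the total cost at $\boldsymbol f^{\min}(r)$, and put

$$M(u)=\max_{0\le r<\bar r}\{ug(r)-C(r)\}\quad(u\in\mathbb R),\qquad u^\circ=C'(0)/g'(0)>0.$$

Then $W^*=M(\sum_nu_n)$, and $u^\circ$ is the total valuation at which training breaks even.

**Lemma 2** (Growth of Welfare)**.** *We have $M(u)=0$ for $u\le u^\circ$, and $M$ is strictly increasing above $u^\circ$. For $s>0$ and $y\ge0$,*

$$M(u^\circ+sy)\le(1+y^2)\,M(u^\circ+s).$$

See Appendix C for the proof. Now choose a number $a>-\gamma N$ and a finite grid $0=x_0<\dots<x_J$. Let $\hat\xi_n$ be the largest grid point not exceeding $\xi_n$. We use the valuations

$$u_n=s\big(\gamma+h(\hat\xi_n)\big),\qquad s=\frac{u^\circ}{\gamma N+a}.\tag{2}$$

They are nonnegative, i.i.d., and finitely supported.

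The intuition is as follows. On a fine grid, training is worthwhile when $H>a$, which is typical for $a$ somewhat below $(1-\gamma)N$. However, the money that can be raised is governed by the virtual valuations [16], which are $s(\gamma+\ln\xi_n)$. These cover the cost only when $\prod_n\xi_n>e^a$. That event has probability at most $e^{-a}$.

### B. Welfare of Feasible Mechanisms

**Proposition 1** (Welfare Bound)**.** *Under prior* (2), *every mechanism satisfying C1, C2, and $\mathbb E\sum_nm_n\le0$ has expected social welfare at most*

$$O(\sqrt N)\,e^{-a}\,M(u^\circ+s).$$

We prove this in Appendix D. It yields the first main result.

**Theorem 1** (Impossibility)**.** *For every $p\in(0,1)$, there are constants $\bar c_p$ and $N_p$ with the following property. For every $N\ge N_p$, all system parameters, and all public positive cost coefficients, there are an i.i.d. finite valuation prior and a level $w>0$ such that*

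$$\Pr[W^*\ge w]\ge p\qquad\text{and}\qquad \mathrm{SB}\le\bar c_p\,w\sqrt N\,e^{-a_N(p)}.$$

*This remains true if C3 is weakened to $\mathbb E\sum_nm_n\le0$.*

*Proof.* Take $a=a_N(p)-d_p-1$, which exceeds $-\gamma N$ for large $N$, and take $w=M(u^\circ+s)$. Then $W^*\ge w$ whenever $\sum_nh(\hat\xi_n)\ge a_N(p)-d_p$. This sum converges almost surely to $H$ as the grid becomes finer and longer. By Lemma 1(c), some finite grid gives $\Pr[W^*\ge w]\ge p$. Now apply Proposition 1. ∎

## IV. Incentive Mechanism Design

We now show that no instance is worse than those of Theorem 1 by more than a constant factor.

### A. Incentive Mechanism

Choose a maximizer $\boldsymbol f^{\rm opt}(\boldsymbol\theta)$ in (1) for each type profile. Let $\mathcal F$ be the finite set consisting of these vectors and $\boldsymbol 0$.

**Mechanism 1.** *The server solves a linear program whose variables are a lottery over $\mathcal F$ for each profile and an expected transfer $\bar m_n(i)$ for each $n$ and $i\in\mathcal T_n$. The program maximizes the expected social welfare subject to C1, C2, and*

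$$\sum_n\mathbb E\,\bar m_n(\theta_n)\le0.\tag{3}$$

*The server adds a nonnegative constant to $\bar m_1$ so that* (3) *is an equality. Given reports $\boldsymbol\theta$, it draws $\boldsymbol f$ from the corresponding lottery and pays*

$$m_n(\boldsymbol\theta)=\bar m_n(\theta_n)-\bar m_{n+1}(\theta_{n+1})+\mathbb E\,\bar m_{n+1},$$

*where indices are taken modulo $N$.*

These transfers sum to zero. By independence, $\mathbb E[m_n\mid\theta_n]=\bar m_n(\theta_n)$. Hence, Mechanism 1 is feasible. The program and the balancing step are standard (see, e.g., [17]). Our contribution is the following bound on the expected social welfare of Mechanism 1, denoted by $\mathrm{SW}$.

**Theorem 2** (Guarantee)**.** *For every $p\in(0,1)$, there are constants $\underline c_p>0$ and $N_p$ with the following property. On every instance with $N\ge N_p$, and for every $w>0$ with $\Pr[W^*\ge w]\ge p$,*

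$$\mathrm{SW}\ge\underline c_p\,w\sqrt N\,e^{-a_N(p)}.$$

*The same holds for any set of decisions and any functions $b_n$, provided that the types are independent and finitely supported, the maximum in* (1) *is attained, and some decision $\boldsymbol 0$ has $b_n(\cdot,\boldsymbol 0)=0$ for all $n$.*

### B. Analysis of the Social Welfare

*1) Dual Representation:* A *generator* is a matrix with nonnegative off-diagonal entries and zero row sums. We regard $q_n$ as a row vector and $b_n(\cdot,\boldsymbol f)$ as a column vector. The next lemma adapts [12, Section 5] to our model and is proved in Appendix E.

**Lemma 3** (Duality)**.** *There are $\beta\in(0,1]$ and generators $A_n$ on $\mathcal T_n$ such that $q_nA_n\le(1-\beta)q_n$ and*

$$\mathrm{SW}=\frac1\beta\,\mathbb E\Psi(\boldsymbol\theta),\qquad \Psi(\boldsymbol\theta)\triangleq\max_{\boldsymbol f\in\mathcal F}\sum_n\psi_n(\theta_n,\boldsymbol f)\ge0,$$

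*where $\psi_n(\cdot,\boldsymbol f)=(I-A_n)\,b_n(\cdot,\boldsymbol f)$.*

*2) Two Observation Times:* Set $\delta=\beta/10$ and $\alpha=1-\delta\in[0.9,1)$. The vector $q_n(I-A_n/\alpha)$ is nonnegative and sums to one. Let $\Theta_n(\cdot)$ be a continuous-time Markov chain with this initial distribution and generator $A_n$. The chains are independent.

We observe chain $n$ at two times $t_n<z_n$, and write $\Theta(\boldsymbol t)=(\Theta_n(t_n),n\in\mathcal N)$. The pairs $(t_n,z_n)$ are independent of each other and of the chains. We use two laws for them.

- Under $P$, the variables $t_n\sim\mathrm{Exp}(\alpha)$ and $z_n-t_n\sim\mathrm{Exp}(1)$ are independent.
- Under $Q$, we have $z_n\sim\mathrm{Exp}(\alpha)$, and $t_n$ is uniform on $[0,z_n]$ given $z_n$.

The ratio of the two densities of $(t_n,z_n)$ is $z_ne^{-\delta(z_n-t_n)}$. Therefore,

$$\frac{dP}{dQ}=\exp\Big(S+\sum_nh(t_n)-\delta N\Big),\tag{4}$$

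where

$$S=\sum_nY_n,\qquad Y_n=\ln z_n-\delta(z_n-t_n)-h(t_n)+\delta.\tag{5}$$

Under $P$ and given $\boldsymbol t$, the variables $Y_n$ are independent and have mean zero.

**Lemma 4** (Recovery)**.**

*(a) Both $\Theta(\boldsymbol t)$ under $P$ and $\Theta(\boldsymbol z)$ under $Q$ have the prior distribution. Moreover, $\mathbb E_Q[z_n\Psi(\Theta(\boldsymbol z))]\le2\,\mathrm{SW}$ for each $n$.*

*(b) Suppose that $R(\boldsymbol t,\boldsymbol z)\ge0$ satisfies $\mathbb E_P[R\mid\boldsymbol t,z_n]=\kappa(\boldsymbol t)<\infty$ for every $n$. Then*

$$\mathbb E_P\big[R\,\Psi(\Theta(\boldsymbol z))\,\big|\,\boldsymbol t,\Theta(\boldsymbol t)\big]\ge\kappa(\boldsymbol t)\,W^*(\Theta(\boldsymbol t)).$$

The proof is in Appendix F. By part (b), we may reweight the times $\boldsymbol z$ in any way that preserves their conditional marginals. By (4), we want a weight that avoids large values of $S$. Simply conditioning on small $S$ would disturb the marginals. Even a small disturbance is not affordable, because we have no uniform bound on $\psi_n$.

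*3) Coupling with Exact Marginals:* The following identity resolves this difficulty.

**Lemma 5** (Coupling)**.** *Let $z_1,\dots,z_N$ be independent, and let $Y_n=Y_n(z_n)$ be integrable with mean zero. Put $S=\sum_nY_n$ and $S_{-n}=S-Y_n$. Let $\tilde{\mathbb E}$ average over an independent copy $\tilde Y_n$ of $Y_n$. Define*

$$R=\sum_nR_n,\qquad R_n=\begin{cases}\tilde{\mathbb E}(S_{-n}+\tilde Y_n)^+,&S\le0,\\ \tilde{\mathbb E}(S_{-n}+\tilde Y_n)^-,&S>0.\end{cases}$$

*Then $R\ge0$, and $\mathbb E[R\mid z_j]=\mathbb ES^+$ for every $j$.*

*Proof.* Since $x^-=x^+-x$ and $\tilde{\mathbb E}\tilde Y_n=0$, we have $R_n=\mathbb E[S^+\mid\boldsymbol z_{-n}]-S_{-n}\mathbf 1\{S>0\}$. Summing over $n$ gives

$$R=\sum_n\mathbb E[S^+\mid\boldsymbol z_{-n}]-(N-1)S^+.$$

Condition on $z_j$. The term $n=j$ becomes $\mathbb ES^+$. Each of the other $N-1$ terms of the sum becomes $\mathbb E[S^+\mid z_j]$, and these cancel the last term. ∎

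For centered Bernoulli variables whose success probabilities have an integer sum, the normalized weight gives Sampford's design [14].

We apply Lemma 5 to (5), under $P$ and given $\boldsymbol t$. This defines a function $R(\boldsymbol t,\boldsymbol z)$ with $\kappa(\boldsymbol t)=\mathbb E_P[S^+\mid\boldsymbol t]$. Let $G$ be the event

$$\sum_nt_n\le2N,\qquad\sum_nh'(t_n)\le2N,\qquad|\{n:1\le t_n\le2\}|\ge N/5.$$

**Lemma 6** (Size of the Weight)**.** *There are absolute constants $c_1,c_2>0$ such that the following hold whenever $N$ exceeds an absolute constant.*

*(a) On $G$, we have $\kappa(\boldsymbol t)\ge c_1\sqrt N$.*

*(b) For every $\boldsymbol z\in(0,\infty)^N$,*

$$\mathbb E_Q[\mathbf 1_G\,e^SR\mid\boldsymbol z]\le\frac{c_2}{\sqrt N}\Big(N+\big(\delta+\tfrac1N\big)\sum_nz_n\Big).$$

Appendix G proves Lemma 6, and Appendix H combines the lemmas to prove Theorem 2. The only exponential loss comes from $\sum_nh(t_n)$ in (4). This explains why the function that defines the hard prior also governs the guarantee.

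## V. Performance in Large Federations

### A. Worst-Case Welfare

Since $\mathrm{SB}\ge\mathrm{SW}$, the two theorems give the following.

**Corollary 1** (Sharp Order)**.** *For fixed $p\in(0,1)$, as $N\to\infty$,*

$$\ln\rho_N(p)=-(1-\gamma)N+\sqrt{(\pi^2/3-3)N}\,\Phi^{-1}(p)+\tfrac12\ln N+O(1),$$

*where the constant in $O(1)$ depends only on $p$.*

Thus, private costs and heterogeneous priors worsen the worst case by only a constant factor, compared with i.i.d. private valuations.

### B. Replicated Organizations

Suppose that all organizations have the same $\ell_n$, $T_n$, and prior $q$, and that neither these nor the other system parameters depend on $N$. Call $q$ *favorable* if $\mathbb E\,b_1(\theta_1,\boldsymbol f^{\min}(r))>0$ for some $r$. This corresponds to the regime of [5]: costs grow linearly, and training is efficient with probability tending to one.

**Corollary 2** (Exact Exponent)**.** *For any fixed system parameters of this kind,*

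$$\sup_{q\ \mathrm{finite,\ favorable}}\ \limsup_{N\to\infty}\ \frac1N\ln\frac{\mathbb EW^*}{\mathrm{SB}}=1-\gamma.$$

*The same holds with $\liminf$ in place of $\limsup$.*

The proof is in Appendix I.

### C. Distributed Protocols

Consider any protocol, with any number of message exchanges, and a Bayesian Nash equilibrium of it that satisfies C2 and C3. A server that collects the types and simulates this equilibrium is a feasible mechanism. Hence, Theorem 1 bounds the welfare of that equilibrium.

Behavior that reaches the efficient outcome at every profile has expected welfare at least $pw$. If it also satisfies C2 and C3, then it cannot be an equilibrium on the instances of Theorem 1 for large $N$. In particular, no modification of the distributed algorithm in [1] can make obedience an equilibrium while retaining its three properties.

## VI. Conclusion

For independent finite priors, fixed $p\in(0,1)$, and large $N$, we determined up to a constant factor the welfare that can be guaranteed in the public goods model of cross-silo FL. The result is asymptotic, and we have not optimized the constants for small federations. Mechanism 1 needs the priors, may randomize, and solves a program whose size can be exponential in $N$. It is individually rational at the interim stage. We leave open whether the same order can be guaranteed with ex post individual rationality or by a polynomial-time mechanism.

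## Appendix

### A. Two Classical Inequalities

Both inequalities can be found in [18].

*Berry–Esseen:* Consider i.i.d. variables with positive variance and finite third absolute moment. The distribution function of their standardized $N$-term sum is uniformly within $c/\sqrt N$ of $\Phi$, where $c$ depends only on their distribution.

*Kolmogorov–Rogozin:* Call a random variable *spread* if it lies in each closed interval of length $1/128$ with probability at most $1/2$. Let $Z$ be a sum of independent variables, at least $k\ge1$ of which are spread. Then $Z$ lies in each unit interval with probability at most $c_0/\sqrt k$, where $c_0$ is absolute. Consequently, for every measurable $\omega\ge0$ and every $y\in\mathbb R$,

$$\mathbb E\,\omega(Z+y)\le\frac{c_0}{\sqrt k}\sum_{j\in\mathbb Z}\ \sup_{[j,j+1]}\omega.\tag{6}$$

### B. Proof for Lemma 1

(a) We have $h(0)=\Gamma'(1)=-\gamma$, and continuity follows from dominated convergence. For $x>0$, differentiation gives $h'(x)=\mathbb E(x+\xi)^{-1}$ and $-h''(x)=\mathbb E(x+\xi)^{-2}$. Integration by parts gives $h(x)=\ln x+h'(x)$. Jensen's inequality gives the upper bound on $h$ and the lower bound on $-h''$.

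(b) The moments are finite because $-\gamma\le h(x)\le x$ and $0\le h'(x)\le\ln(1+1/x)$. Since $\xi_1+\xi_2$ has density $xe^{-x}$, we have $\mathbb Eh(\xi)=\Gamma'(2)=1-\gamma$. Hence $\mathbb Eh'(\xi)=1$. By symmetry, $\mathbb E[\xi h'(\xi)]=\mathbb E[\xi_1/(\xi_1+\xi_2)]=1/2$.

For the variance, Frullani's integral gives

$$h(x)-h(0)=\int_0^\infty\frac{1-e^{-xy}}{y(1+y)}\,dy.$$

Also, $\operatorname{Cov}(e^{-y\xi},e^{-y'\xi})=yy'/[(1+y)(1+y')(1+y+y')]$. Substituting $v=y/(1+y)$ and $v'=y'/(1+y')$, we obtain

$$\begin{aligned}\operatorname{Var}h(\xi)&=\int_0^\infty\!\!\int_0^\infty\frac{dy\,dy'}{(1+y)^2(1+y')^2(1+y+y')}\\&=\int_0^1\!\!\int_0^1\frac{(1-v)(1-v')}{1-vv'}\,dv\,dv'=\sum_{k\ge1}\frac1{k^2(k+1)^2}=\frac{\pi^2}3-3.\end{aligned}$$

(c) The Berry–Esseen inequality gives, uniformly in $d\in\mathbb R$,

$$\Pr[H\le a_N(p)+d]=\Phi\Big(\Phi^{-1}(1-p)+\frac{d}{\sigma\sqrt N}\Big)+O(N^{-1/2}).$$

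The derivative of $\Phi$ at $\Phi^{-1}(1-p)$ is positive. Both claims follow by taking $d=\pm d_p$ for a sufficiently large constant $d_p$. ∎

### C. Proof for Lemma 2

Each $f_n^{\min}(r)$ has a power series with nonnegative coefficients on $[0,\bar r)$. The same is therefore true of $C(r)$ and of

$$\zeta(r)\triangleq\frac{C'(r)}{g'(r)}=\frac{C'(r)(\epsilon_1+Kr)^2}{K\epsilon_0}.$$

Thus, $\zeta$ is convex and increases strictly from $u^\circ$ to infinity. The derivative of $ug(r)-C(r)$ is $g'(r)(u-\zeta(r))$. Hence, the maximizer is $0$ for $u\le u^\circ$ and $\zeta^{-1}(u)$ otherwise.

For $u\ge u^\circ$, it follows that $M'(u)=g(\zeta^{-1}(u))$. This function is increasing, concave, and zero at $u^\circ$. So $M'(u^\circ+yx)\le yM'(u^\circ+x)$ for $y\ge1$ and $x\ge0$. For $y\ge1$, this gives

$$M(u^\circ+sy)=y\int_0^sM'(u^\circ+yx)\,dx\le y^2M(u^\circ+s).$$

For $y\le1$, the claim follows from monotonicity. ∎

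### D. Proof for Proposition 1

*Step 1: Information rents.* Fix an organization $n$. Let $u^j=s(\gamma+h(x_j))$. Let $V^j$ and $g^j$ be the organization's expected payoff and the expectation of $g(r)$, given that it has this valuation. By C1 and C2,

$$V^0\ge0,\qquad V^{j+1}\ge V^j+(u^{j+1}-u^j)g^j.$$

Since $\Pr[\hat\xi_n\ge x_{j+1}]=e^{-x_{j+1}}$, its overall expected payoff $\bar V_n$ is at least $\sum_{j<J}(u^{j+1}-u^j)g^je^{-x_{j+1}}$. Put $x_{J+1}=\infty$ and read $u^{J+1}e^{-x_{J+1}}$ as zero. Then

$$\mathbb E[u_ng(r)]-\bar V_n\le\sum_{j=0}^Jg^j\big(u^je^{-x_j}-u^{j+1}e^{-x_{j+1}}\big)=\mathbb E\big[s(\gamma+\ln\xi_n)\,g(r)\big].$$

The equality holds because the derivative of $-(\gamma+h(x))e^{-x}$ is $(\gamma+\ln x)e^{-x}$, and the mechanism depends on $\xi_n$ only through $\hat\xi_n$.

Let $C^{\rm tot}\ge C(r)$ be the total cost of the chosen capacities. Summed over $n$, the left side equals $\mathbb EC^{\rm tot}-\mathbb E\sum_nm_n$, which is at least $\mathbb EC^{\rm tot}$. Hence,

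$$\mathbb E\Big[g(r)\sum_ns(\gamma+\ln\xi_n)-C^{\rm tot}\Big]\ge0.\tag{7}$$

*Step 2: Lagrangian bound.* The expected welfare is at most $\mathbb E[g(r)\sum_ns(\gamma+h(\xi_n))-C^{\rm tot}]$. Add $N-1$ times the left side of (7), and define

$$X_n=\big(1-\tfrac1N\big)\ln\xi_n+\tfrac1Nh(\xi_n),\qquad Z=\sum_nX_n-a.$$

By (2) and Lemma 2, the expected welfare is at most

$$N\,\mathbb EM(u^\circ+sZ)\le N\,M(u^\circ+s)\,\mathbb E\big[(1+Z^2)\mathbf 1\{Z>0\}\big].\tag{8}$$

*Step 3: Change of measure.* Lemma 1(a) and the weighted arithmetic–geometric mean inequality give $\xi_n\le e^{X_n}\le\xi_n+1/N$. Thus $\mu\triangleq\mathbb Ee^{X_n}\in[1,1+1/N]$. Reweight each $\xi_n$ by $e^{X_n}/\mu$, and write $\mathbb E'$ for the new expectation. The expectation on the right of (8) equals

$$\mu^Ne^{-a}\,\mathbb E'\big[(1+Z^2)e^{-Z}\mathbf 1\{Z>0\}\big].$$

Under the new law, the $\xi_n$ remain independent and have density at most $(1+x)e^{-x}$. Since $dX_n/d\xi_n\ge1/(2\xi_n)$, the density of $X_n$ is at most $\sup_x2x(1+x)e^{-x}<2$. So every $X_n$ is spread. By (6) and $\mu^N\le e$, the last display is $O(e^{-a}/\sqrt N)$. Substituting into (8) completes the proof. ∎

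### E. Proof for Lemma 3

The program is feasible, as the decision $\boldsymbol 0$ with no transfers shows, and its objective is bounded. Attach nonnegative multipliers $\lambda_n(i,j)$ to C1 for $i\ne j$, $\nu_n(i)$ to C2, and $\tau$ to (3). By strong duality, they can be chosen so that $\mathrm{SW}$ is the maximum of the Lagrangian over all lotteries and real transfers. The coefficient of each $\bar m_n(i)$ must then vanish:

$$\sum_{j\ne i}\lambda_n(i,j)-\sum_{j\ne i}\lambda_n(j,i)+\nu_n(i)=\tau q_n(i).\tag{9}$$

Set $\beta=1/(1+\tau)$ and $A_n(i,j)=\beta\lambda_n(j,i)/q_n(i)$ for $j\ne i$. Choose the diagonal so that the rows sum to zero. By (9),

$$(q_nA_n)(i)=\beta\big(\tau q_n(i)-\nu_n(i)\big)\le(1-\beta)q_n(i).$$

Now collect the terms of the Lagrangian in which organization $n$ reports $i$. By (9), they sum to the expectation, given this report, of

$$(1+\tau)q_n(i)b_n(i,\boldsymbol f)-\sum_{j\ne i}\lambda_n(j,i)\big(b_n(j,\boldsymbol f)-b_n(i,\boldsymbol f)\big)=\frac{q_n(i)}\beta\,\psi_n(i,\boldsymbol f).$$

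Thus, the Lagrangian is $\beta^{-1}\mathbb E\sum_n\psi_n(\theta_n,\boldsymbol f)$. Maximizing at each profile gives the formula for $\mathrm{SW}$. Finally, $\Psi\ge0$ because $\psi_n(\cdot,\boldsymbol 0)=0$. ∎

### F. Proof for Lemma 4

For $y>0$, the matrix $(yI-A_n)^{-1}=\int_0^\infty e^{-yx}e^{xA_n}dx$ has nonnegative entries.

(a) The distribution of chain $n$ at an independent $\mathrm{Exp}(\alpha)$ time is

$$q_n(I-A_n/\alpha)\,\alpha(\alpha I-A_n)^{-1}=q_n.$$

Similarly, the row vector with entries $\mathbb E_Q[z_n\mathbf 1\{\Theta_n(z_n)=i\}]$ is

$$q_n(I-A_n/\alpha)\,\alpha(\alpha I-A_n)^{-2}=q_n(\alpha I-A_n)^{-1}.$$

By Lemma 3, $q_n(\alpha I-A_n)\ge(\beta-\delta)q_n$. Multiplying by the nonnegative inverse gives $q_n(\alpha I-A_n)^{-1}\le q_n/(\beta-\delta)\le2q_n/\beta$. The claim follows from independence across organizations and $\Psi\ge0$.

(b) Given $\boldsymbol t$ and $\Theta(\boldsymbol t)$, fix $\boldsymbol f=\boldsymbol f^{\rm opt}(\Theta(\boldsymbol t))$. Since $R\ge0$,

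$$R\,\Psi(\Theta(\boldsymbol z))\ge\sum_nR\,\psi_n(\Theta_n(z_n),\boldsymbol f).$$

Condition also on $\boldsymbol z$. By the Markov property, the mean of $\psi_n(\Theta_n(z_n),\boldsymbol f)$ is the entry of $e^{(z_n-t_n)A_n}\psi_n(\cdot,\boldsymbol f)$ at $\Theta_n(t_n)$. This does not depend on $\boldsymbol z_{-n}$. Since $\boldsymbol z-\boldsymbol t$ is independent of $(\boldsymbol t,\Theta(\boldsymbol t))$, averaging over $\boldsymbol z_{-n}$ replaces $R$ by $\kappa(\boldsymbol t)$. Averaging over $z_n$ then gives the same entry of

$$\kappa(\boldsymbol t)(I-A_n)^{-1}\psi_n(\cdot,\boldsymbol f)=\kappa(\boldsymbol t)\,b_n(\cdot,\boldsymbol f).$$

Summing over $n$ proves the claim. ∎

### G. Proof for Lemma 6

(a) Work under $P$, given $\boldsymbol t$. Suppose that $t_n\in[1,2]$. As a function of $z_n-t_n\in[0,2]$, the variable $Y_n$ has derivative at least $1/4-1/10>1/8$. Hence, it lies in an interval of length $1/128$ with probability at most $8/128+e^{-2}<1/2$.

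On $G$, at least $N/5$ of the $Y_n$ are therefore spread. By Appendix A, $|S|\ge c\sqrt N$ with conditional probability at least $1/2$, for an absolute $c>0$ and large $N$. Since $S$ has conditional mean zero, $\kappa(\boldsymbol t)=\frac12\mathbb E_P[|S|\mid\boldsymbol t]\ge c\sqrt N/4$.

(b) Work under $Q$, given $\boldsymbol z$. The variables $U_n=t_n/z_n$ are independent and uniform on $(0,1)$. We may assume that at least $N/5$ indices have $z_n\ge1$, since otherwise $G$ is impossible. For each such index, Lemma 1(a) gives

$$\frac{d^2Y_n}{dU_n^2}=-z_n^2h''(t_n)\ge\frac{z_n^2}{(1+z_n)^2}\ge\frac14.$$

Such a function has at most two monotone pieces. On each piece, it changes by at least $x^2/8$ over an interval of length $x$. Thus, an interval of length $1/128$ has a preimage of measure at most $1/2$, and $Y_n$ is spread. For $N\ge10$, inequality (6) applies to $S$ and to every $S_{-n}$ with $k\ge N/10$.

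We represent the independent copy in Lemma 5 as

$$\tilde Y_n=\ln(t_n+\xi)-\delta\xi-h(t_n)+\delta,$$

where $\xi\sim\mathrm{Exp}(1)$ is independent of all other variables.

*Contribution of $S\le0$.* Here $S_{-n}\le-Y_n$. Since $z_n\ge t_n$,

$$R_n\le\tilde{\mathbb E}(\tilde Y_n-Y_n)^+\le\tilde{\mathbb E}\ln\frac{t_n+\xi}{t_n}+\delta z_n=h'(t_n)+\delta z_n.$$

On $G$, this gives $R\le2N+\delta\sum_nz_n$. By (6), the mean of $e^S\mathbf 1\{S\le0\}$ is $O(N^{-1/2})$. So this contribution satisfies the claimed bound.

*Contribution of $S>0$.* Let $\omega(x)=x^-e^x\in[0,1]$. Then

$$e^SR_n\mathbf 1\{S>0\}\le\tilde{\mathbb E}\big[e^{Y_n-\tilde Y_n}\,\omega(S_{-n}+\tilde Y_n)\big].$$

The event $G$ implies $G_n\triangleq\{\sum_{j\ne n}t_j\le2N\}$. Fix $t_n$ and $\xi$. By (6), the mean of $\mathbf 1_{G_n}\omega(S_{-n}+\tilde Y_n)$ over $\boldsymbol t_{-n}$ is $O(\min\{N^{-1/2},Q(G_n\mid\boldsymbol z)\})$.

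Next, $e^{Y_n-\tilde Y_n}\le z_ne^{\delta\xi}/(t_n+\xi)$. Put $L_n=\ln(1+z_n)$. The mean of this bound over $t_n$ and $\xi$ is

$$\mathbb E\big[e^{\delta\xi}\ln(1+z_n/\xi)\big]\le\mathbb E\big[e^{\xi/10}\big(L_n+\ln(1+1/\xi)\big)\big]=O(1+L_n).$$

It remains to show that

$$\sum_n(1+L_n)\min\{N^{-1/2},Q(G_n\mid\boldsymbol z)\}=O\Big(\sqrt N+N^{-3/2}\sum_nz_n\Big).\tag{10}$$

Let $L=\sum_nL_n$. If $L\le16N$, the left side is at most $17\sqrt N$. Suppose that $L>16N$. We have

$$e^{-t_j/2}\le(1+t_j)^{-1/2}\le U_j^{-1/2}e^{-L_j/2},\qquad\mathbb EU_j^{-1/2}=2.$$

Markov's inequality therefore gives

$$Q(G_n\mid\boldsymbol z)\le e^N\,2^{N-1}e^{-(L-L_n)/2}\le e^{2N-(L-L_n)/2}.$$

The indices with $L_n\le L/2$ contribute at most $(N+L)e^{-L/8}=O(1)$ to (10). Any other index has $L_n>8N$, so $z_n\ge L_n+L_n^2/2\ge N(1+L_n)$. It contributes at most $N^{-3/2}z_n$. This proves (10). ∎

### H. Proof for Theorem 2

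We bound the following quantity from both sides:

$$B=\mathbb E_P\Big[\mathbf 1_G\,e^{\delta N-\sum_nh(t_n)}\,\kappa(\boldsymbol t)\,W^*(\Theta(\boldsymbol t))\Big].$$

*Upper bound.* Lemmas 4(b) and 5, followed by (4), give

$$B\le\mathbb E_P\Big[\mathbf 1_G\,e^{\delta N-\sum_nh(t_n)}R\,\Psi(\Theta(\boldsymbol z))\Big]=\mathbb E_Q\big[\mathbf 1_G\,e^SR\,\Psi(\Theta(\boldsymbol z))\big].$$

Given $\boldsymbol z$, the chains are independent of $\boldsymbol t$. Thus, Lemmas 6(b), 4(a), and 3 yield

$$B\le\frac{c_2}{\sqrt N}\big(\beta N+2(\delta N+1)\big)\mathrm{SW}\le\frac{2c_2(1+\beta N)}{\sqrt N}\,\mathrm{SW}.\tag{11}$$

*Lower bound.* Under $P$, the variables $\xi_n=\alpha t_n$ are i.i.d. $\mathrm{Exp}(1)$. Let $G'$ be the intersection of $G$ with $\{\sum_n\xi_nh'(\xi_n)\le0.6N\}$. Since $\alpha\in[0.9,1)$,

$$t_n\le\xi_n/0.9,\qquad h'(t_n)\le h'(\xi_n),\qquad P(1\le t_n\le2)\ge e^{-1}-e^{-2}>0.23.$$

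Lemma 1(b) and Chebyshev's inequality give $P(G')\ge1-O(1/N)$, uniformly in $\beta$. On $G'$, concavity of $h$ gives

$$\sum_nh(t_n)\le H+\frac\delta\alpha\sum_n\xi_nh'(\xi_n)\le H+\tfrac23\delta N.$$

The event $\{W^*(\Theta(\boldsymbol t))\ge w\}$ has probability at least $p$ by Lemma 4(a). By Lemma 1(c) and a union bound, its intersection with $G'$ and $\{H\le a_N(p)+d_p\}$ has probability at least $2/\sqrt N-O(1/N)$. This is at least $1/\sqrt N$ once $N$ exceeds a constant depending only on $p$. The integrand of $B$ is nonnegative, so Lemma 6(a) gives

$$B\ge c_1\,w\,e^{\delta N/3}\,e^{-a_N(p)-d_p}.\tag{12}$$

Finally, $e^{\delta N/3}=e^{\beta N/30}\ge(1+\beta N)/30$. Comparing (11) and (12), we obtain

$$\mathrm{SW}\ge\frac{c_1e^{-d_p}}{60\,c_2}\;w\sqrt N\,e^{-a_N(p)}.$$

The argument uses the functions $b_n$ only through $b_n(\cdot,\boldsymbol 0)=0$ and the existence of $\boldsymbol f^{\rm opt}$. This proves the general statement as well. ∎

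### I. Proof for Corollary 2

Let $q$ be favorable, and fix $r$ with $\bar b\triangleq\mathbb E\,b_1(\theta_1,\boldsymbol f^{\min}(r))>0$. Then

$$N\bar b\le\mathbb EW^*\le N(\epsilon_0/\epsilon_1)\,\mathbb Eu_1.$$

By the law of large numbers, $\Pr[W^*\ge N\bar b/2]\to1$. Theorem 2 with $p=1/2$ shows that the limit superior is at most $1-\gamma$.

Conversely, fix $\varepsilon\in(0,1)$ and identical public cost coefficients, so that $u^\circ/N$ is constant. Choose a finite grid with $\mathbb Eh(\hat\xi_1)>1-\gamma-\varepsilon$, which exists by dominated convergence. Use (2) with $a=(1-\gamma-\varepsilon)N$. Then $s=u^\circ/((1-\varepsilon)N)$, so the prior does not depend on $N$. It is favorable because $N\mathbb Eu_1>u^\circ$.

Since $M(u^\circ+s)\le s\epsilon_0/\epsilon_1$, Proposition 1 bounds $\mathrm{SB}$ by a constant times $\sqrt Ne^{-(1-\gamma-\varepsilon)N}$. Hence, the limit inferior is at least $1-\gamma-\varepsilon$. Letting $\varepsilon\to0$ completes the proof. ∎
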